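# A SPEED-UP THEOREM FOR DYNAMICALLY COHERENT INDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Wofsey asked whether every convergent, dynamically coherent method for estimating limiting relative frequencies is speed-optimal. We show that such a method can be so far from optimal that no computable repair comes close. For every computable margin $r$, we construct a chain of computable, convergent, coherent methods, indexed by all the computable ordinals. Each is at least as fast as its predecessors. On every binary sequence with a limiting frequency, it is faster by the margin $r$ at all sufficiently small error tolerances. Every hyperarithmetic method that is at least as fast as the first is outrun in the same way by a member of the chain. The first method has exactly one speed-optimal improvement, and this has the Turing degree of Kleene's $\mathcal O$. The lower bound is exact: $\mathcal O$ computes a speed-optimal improvement of every computable convergent method. For coherent improvements, the exact bound is the halting problem.

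**Keywords.** Computability; dominance; dynamic coherence; induction; limiting relative frequencies; speed-optimality; speed-up

## 1. Introduction

Reichenbach defended induction on the ground that it finds the limiting relative frequency of an outcome whenever there is one to be found. Many unreasonable methods do this too.[^1] Juhl (1994) proposed to narrow the field by a dominance argument: discard a method if another converges no later in every case and sooner in some. The methods that survive are called *speed-optimal*.

Nielsen and Wofsey (2019) determined what this proposal requires in the short run. Finitely many conjectures can be extended to a speed-optimal method exactly when they are *dynamically coherent*, meaning that each lies between the conjectures that might come next. They also showed how to speed up any convergent method that is not speed-optimal. They regard speed-optimality as a slight strengthening of coherence, and they leave open whether the two coincide for convergent methods.

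These results encourage a hopeful picture. An agent whose method is too slow removes its incoherences, perhaps makes some further repairs, and arrives at an optimal method without having lost speed anywhere. The purpose of this paper is to measure how badly that picture can fail.

Our main result is a speed-up theorem. There is a computable, convergent, coherent method such that every computable improvement of it can be improved again. The further gain occurs on *every* sequence with a limiting frequency, at all sufficiently small tolerances, and it exceeds any computable margin fixed in advance. The improvements continue through all the computable ordinals. The only speed-optimal method at the end of them computes Kleene's $\mathcal O$, and hence the truth value of every sentence of arithmetic. We also prove that $\mathcal O$ always suffices to repair a computable convergent method, so the lower bound cannot be raised.[^2]

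Section 2 fixes the framework. Section 3 answers Nielsen and Wofsey's question and states the speed-up theorem. Section 4 gives the matching upper bound and finds the cost of restoring coherence alone. Section 5 considers the consequences for dominance arguments, and Section 6 concludes. The Appendix contains the proofs.

[^1]: Reichenbach (1949); Salmon (1966).

[^2]: The model for speed-up theorems is Blum (1967), which concerns running time. In learning theory, Daley and Smith (1986) develop a Blum-style theory of the complexity of inference, and Jain and Kinber (2012) prove speed-up results for mind changes in language learning. Dominance in convergence time goes back to Gold (1967); see also Kelly (1996) and Schulte (1999). We know of no earlier speed-up theorem, or bound on the complexity of improvements, for Juhl's ordering.

## 2. Mathematical Preliminaries

We mostly follow the notation of Nielsen and Wofsey. The set of finite binary strings, including the empty one, is $\mathcal S$. We write $\sqsubseteq$ for the initial segment relation and $\sigma^n$ for the first $n$ bits of an infinite binary sequence $\sigma$. The *straight rule* $sr$ assigns to a nonempty string its proportion of 1s. The set $\mathcal C_{\rm conv}$ consists of the sequences for which $\ell(\sigma)=\lim_n sr(\sigma^n)$ exists.

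A *method* is a function $\phi:\mathcal S\to[0,1]$. It is *convergent* if $\phi(\sigma^n)\to\ell(\sigma)$ for all $\sigma\in\mathcal C_{\rm conv}$. It is *(dynamically) coherent* if $\phi(s)$ always lies weakly between $\phi(s0)$ and $\phi(s1)$.

For convergent $\phi$, $\sigma\in\mathcal C_{\rm conv}$ and $\epsilon>0$, define the *settling time*
$$N_\phi(\sigma,\epsilon)=\min\{m:\ |\phi(\sigma^n)-\ell(\sigma)|\le\epsilon\text{ for all }n\ge m\}.$$
A convergent method $\psi$ is an *improvement* of $\phi$, written $\psi\succeq\phi$, if $N_\psi(\sigma,\epsilon)\le N_\phi(\sigma,\epsilon)$ for all such $\sigma$ and $\epsilon$. It is *faster* than $\phi$ if, in addition, the inequality is sometimes strict. A convergent method is *speed-optimal* if no convergent method is faster.

For $\sigma\in\mathcal C_{\rm conv}$ extending $s$, put
$$\epsilon_{\phi,s,\sigma}=\sup_{n\ge|s|}|\phi(\sigma^n)-\ell(\sigma)|.$$
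Let $I_{\phi,s}$ be the set of $x\in[0,1]$ such that $|x-\ell(\sigma)|\le\epsilon_{\phi,s,\sigma}$ for every $\sigma\in\mathcal C_{\rm conv}$ extending $s$. This is a closed interval containing $\phi(s)$. The method is *rigid* if all these intervals are single points.

**Facts** (Nielsen and Wofsey, 2019, Theorems 1 and 2). A convergent method is speed-optimal exactly when it is rigid. Every speed-optimal method is coherent.

Nielsen and Wofsey observe that a single conjecture can be moved within its interval without loss of speed. The same is true of moving all conjectures at once.

**Lemma 1.** *Let $\phi$ be convergent. A method $\psi$ is an improvement of $\phi$ if and only if $\psi(s)\in I_{\phi,s}$ for all $s$. In that case $I_{\psi,s}\subseteq I_{\phi,s}$ for all $s$. In particular, $\psi\succeq\phi$ if for every $\sigma\in\mathcal C_{\rm conv}$ and every $n$ there is an $m\ge n$ with $\psi(\sigma^n)=\phi(\sigma^m)$.*

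An oracle $X\subseteq\mathbb N$ *computes* a method if it computes the method's values to any requested precision. We write $X'$ for the halting problem relative to $X$, and $\omega_1^{CK}$ for the least noncomputable ordinal.

We use standard facts from Sacks (1990). Kleene's $\mathcal O$ is a complete $\Pi^1_1$ set of integers. It computes every $\Pi^1_1$ set, and there is a uniformly computable sequence of trees $T_e\subseteq\mathbb N^{<\mathbb N}$ such that $e\in\mathcal O$ exactly when $T_e$ has no infinite branch. The *hyperarithmetic* sets are those computable from some iterate of the halting problem along a computable ordinal. They are closed under $X\mapsto X'$, and none computes $\mathcal O$. These facts relativize to any $X$, with $\mathcal O^X$ in place of $\mathcal O$. A method is hyperarithmetic if a hyperarithmetic set computes it.

## 3. Speed-Up

Coherence looks one observation ahead. A method can pass that test while being certain to change its mind in a particular way at some unspecified later time.

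**Example 1.** Fix a sequence $\tau$ with no limiting frequency, and let $\phi=1/2$ on its initial segments. Any other string has the form $tw$, where $t$ ends at the first disagreement with $\tau$. Put
$$\phi(tw)=\frac{1+\sum_i w_i}{1+|w|}.$$
This method is coherent. It is also convergent, since every sequence in $\mathcal C_{\rm conv}$ departs from $\tau$. At the moment of departure, $\phi$ conjectures 1. By Lemma 1, then, conjecturing 1 on all initial segments of $\tau$ gives an improvement. On a sequence that departs from $\tau$ and continues with 1s, the new method never errs, whereas $\phi$ does. So $\phi$ is not speed-optimal.

This answers Nielsen and Wofsey's question in the negative. But the defect in Example 1 is easily located and removed. Our main theorem shows that the defects of a coherent method can affect every sequence and resist every effective remedy.

Call $r:\mathbb N\to\mathbb N$ a *margin* if it is nondecreasing and $r(n)\ge n$. Say that $\psi$ is *$r$-faster* than $\phi$ if $\psi\succeq\phi$ and, for every $\sigma\in\mathcal C_{\rm conv}$,
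$$r\big(N_\psi(\sigma,\epsilon)\big)<N_\phi(\sigma,\epsilon)\quad\text{for all sufficiently small }\epsilon>0.$$
The threshold for $\epsilon$ may depend on $\sigma$. When $r(n)=2^n$, for example, $\psi$ reaches high accuracy with fewer than the logarithm of the number of observations that $\phi$ needs.

**Theorem 1.** *For every computable margin $r$, there are computable, convergent, dynamically coherent methods $\phi_\alpha$, for $\alpha<\omega_1^{CK}$, with the following properties.*

*(a) If $\alpha<\beta$, then $\phi_\beta$ is $r$-faster than $\phi_\alpha$.*

*(b) Let $\psi$ be an improvement of $\phi_0$, computed by an oracle $X$ such that $X'$ does not compute $\mathcal O$. Then some $\phi_\alpha$ is $r$-faster than $\psi$. This applies in particular to every computable or hyperarithmetic improvement of $\phi_0$.*

*(c) The method $\phi_0$ has exactly one speed-optimal improvement, $\phi_*$. An oracle computes $\phi_*$ if and only if it computes $\mathcal O$.*

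The restriction to small tolerances is unavoidable. For fixed $\sigma$ and $\epsilon$, a settling time is a natural number and cannot decrease infinitely often. Notice also that the faster method in (b) is computable and coherent even when $\psi$ is neither.

The idea of the construction is as follows. The method $\phi_0$ takes readings of the observed frequency at widely separated times, but it delays announcing them. Each reading carries a label, which must be counted down to zero before the announcement. The labels come from a computable linear order whose largest well-ordered initial segment has length $\omega_1^{CK}$.[^3]

If a label lies in that segment, its reading is bound to be announced, and nothing is lost by announcing it now. If it lies outside, the data can keep the countdown going forever while leading to a different limit. The method $\phi_\alpha$ anticipates the announcements whose labels have rank below $\alpha$. An optimal method has to know exactly which labels are safe.

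[^3]: Such orders are due to Harrison (1968). The Turing degrees of their well-ordered parts, and the connection with leftmost branches used in Lemma 2, are studied by Goncharov et al. (2004). Ordinal countdowns were brought into learning theory by Freivalds and Smith (1993), as bounds on mind changes. Our countdown, which replaces one label by many smaller ones, resembles the hydra game of Kirby and Paris (1982).

The theorem has a consequence that does not mention computability. Give $[0,1]^{\mathcal S}$ its product topology.

**Corollary 1.** *No Borel map from $[0,1]^{\mathcal S}$ to itself sends every convergent, coherent method to a speed-optimal improvement of that method.*

## 4. The Cost of Improvement

Could there be a convergent method with no speed-optimal improvement at all, or a computable one whose speed-optimal improvements are all beyond the reach of $\mathcal O$? Neither can happen.

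**Theorem 2.** *Every convergent method has a speed-optimal improvement. If $X$ computes the method, then $\mathcal O^X$ computes such an improvement.*

Together, Theorems 1 and 2 show that an oracle computes speed-optimal improvements of all computable convergent methods if and only if it computes $\mathcal O$.

An agent might settle for an improvement that is merely coherent. This is much easier to obtain, though it still cannot always be computed.

**Example 2.** Let $P$ consist of the strings $0^e1^k$, with $k\ge1$, such that Turing machine $e$ does not halt in fewer than $k$ steps. Every machine takes at least one step, so $0^e1\in P$. Let $\phi=1$ on $P$ and $\phi=0$ on the strings $0^e$. Write any other string as $tw$, where $t$ is its shortest initial segment of neither kind, and put
$$\phi(tw)=\frac{\sum_i w_i}{1+|w|}.$$
This method is computable and convergent.

Let $\psi$ be a coherent improvement. For each $t$ as above, $\phi$ makes no error from $t$ onward along $t000\ldots$, so $\psi(t)=0$. If machine $e$ never halts, the sequence $0^e111\ldots$ similarly forces $\psi(0^e1)=1$. If it halts, only finitely many strings $0^e1^k$ lie in $P$, and coherence gives $\psi(0^e1)=0$ by backward induction. So any oracle that computes $\psi$ solves the halting problem.

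This is the worst case for coherence.

**Theorem 3.** *If $X$ computes a convergent method, then $X'$ computes a coherent improvement of it. Hence an oracle computes coherent improvements of all computable convergent methods if and only if it computes the halting problem.*

## 5. Discussion

An argument from speed-optimality to coherence is a dominance argument. Pettigrew (2016) has argued, in the setting of accuracy, that being dominated counts against an option only when some dominating option is itself undominated. On that view, it is not enough to show that an incoherent method is slower than some other method. Theorem 2 supplies the missing premise: every incoherent convergent method is slower than a speed-optimal one, which is therefore coherent.

For agents restricted to computable methods, the premise is false. The method of Example 2 is incoherent, and so is every computable improvement of it. Each of these is in turn dominated by another computable method, as the first step in the proof of Theorem 2 shows. Theorem 1 adds that a coherent agent can face the same regress, with enormous gains at each step. She could switch to the straight rule, which is computable and speed-optimal (Juhl, 1994). But that switch would cost her speed somewhere, so dominance does not recommend it.

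The speed-up here differs from Blum's in the resource that is saved. Computation is free in Juhl's framework, and only observations are counted. Limits on computation nevertheless leave every computable improvement of $\phi_0$ using far more data than some other computable improvement.

Our methods stall on certain sequences that have no limiting frequency. Some such behavior is necessary. If a coherent, convergent method's conjectures have a limit only on $\mathcal C_{\rm conv}$, then it is speed-optimal by Nielsen and Wofsey's Proposition 1 and Theorem 1. Our construction also depends on the margin $r$. We do not know whether there is one computable convergent method all of whose computable improvements have $r$-faster computable improvements for every computable margin $r$.

## 6. Conclusion

Coherence and speed-optimality place the same constraints on finitely many conjectures, but they differ greatly as requirements on whole methods. In the worst case, making a computable convergent method coherent without slowing it down takes exactly the halting problem. Making it speed-optimal takes exactly Kleene's $\mathcal O$, even when it is coherent already. In the example that attains this bound, every hyperarithmetic repair can be outrun on every sequence that has a limiting frequency.

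## APPENDIX

### Proof of Lemma 1

We have $N_\phi(\sigma,\epsilon)\le n$ exactly when $\epsilon_{\phi,\sigma^n,\sigma}\le\epsilon$. So $\psi\succeq\phi$ is equivalent to
$$\epsilon_{\psi,\sigma^n,\sigma}\le\epsilon_{\phi,\sigma^n,\sigma}\quad\text{for all }\sigma\in\mathcal C_{\rm conv}\text{ and all }n.\tag{1}$$
(Condition (1) itself implies that $\psi$ is convergent.) The right side is nonincreasing in $n$. Therefore (1) holds exactly when $|\psi(\sigma^n)-\ell(\sigma)|\le\epsilon_{\phi,\sigma^n,\sigma}$ for all $\sigma$ and $n$, that is, when $\psi(s)\in I_{\phi,s}$ for all $s$. The inclusion of intervals follows from (1), and the last assertion is a special case of the first. $\square$

### Proof of Theorem 1

Fix a computable margin $r$. We construct the labels, then a clock driven by the data, and then the methods.

**The labels.** The following lemma is standard, and we include a proof for convenience.

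**Lemma 2.** *There is a computable linear order $<_L$ on $\mathbb N$, with least element $0$, whose largest well-ordered initial segment $W$ has order type $\omega_1^{CK}$ and is Turing equivalent to $\mathcal O$.*

*Proof.* Take the trees $T_e$ of Section 2. Let $U_e$ consist of the sequences $1^k$, for $k\ge0$, and the sequences $0p$, for $p\in T_e$. The leftmost infinite branch of $U_e$ begins with 1 exactly when $e\in\mathcal O$.

Using the usual pairing function, let $T$ be the computable tree of finite sequences $p$ such that each column $p(\langle e,0\rangle),p(\langle e,1\rangle),\ldots$, as far as it is defined, belongs to $U_e$. The leftmost infinite branch $f$ of $T$ has the leftmost infinite branches of the $U_e$ as its columns. Thus $f$ computes $\mathcal O$.

Give $T$ the Kleene–Brouwer order: $p$ is below $q$ if it properly extends $q$ or branches off to the left of $q$. The nodes that branch off to the left of $f$ form an initial segment $W$. It is well ordered, because an infinite descending sequence in it would converge coordinatewise to a branch left of $f$. Every other node lies above all sufficiently long initial segments of $f$, and these form a descending sequence. So $W$ is the largest well-ordered initial segment.

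The value $f(k)$ is the least $i$ such that $(f(0),\ldots,f(k-1),i)\in T\setminus W$. Hence $W$ computes $\mathcal O$. Conversely, $W$ is $\Pi^1_1$, so $\mathcal O$ computes $W$.

Each proper initial segment of $W$ is a computable well-order, so the type of $W$ is at most $\omega_1^{CK}$. It cannot be smaller, since an initial segment of a computable order whose type is a computable ordinal is hyperarithmetic. Finally, add a least element and transfer the order to $\mathbb N$ by a computable bijection sending that element to 0. $\square$

Note that $W$ has no greatest element and $\mathbb N\setminus W$ has no least element. We call natural numbers *labels* when they are ordered by $<_L$, and we put a symbol $\infty$ above all labels. The symbols $<$ and $\le$ without a subscript keep their numerical meaning.

**The clock.** Let $\tau_1=0$, and let $\tau_n$ be the parity of $i$ when $i!<n\le(i+1)!$. For $j\ge1$, put
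$$A_j=\{n:\ i!<n\le i!\,(1+1/j)\text{ for some }i\ge2\}.$$
Then $A_1\supseteq A_2\supseteq\cdots$. Since $1!+\cdots+i!\le2\cdot i!$, we have
$$|A_j\cap[1,n]|\le 2n/j,\qquad |A_1\cap[1,i!]|\le2\,(i-1)!.\tag{2}$$

Given any sequence $\sigma$, let $n_0=0$. Its $j$th *tick* is the time
$$n_j=\min\{n>r(n_{j-1}):\ n\in A_j\text{ and }\sigma_n\ne\tau_n\},$$
if this exists. The ticks up to time $n$ can be computed from $\sigma^n$.

The $j$th *reading* $x_j$ is the odd multiple of $2^{-n_j}$ in $(0,1)$ nearest to $sr(\sigma^{n_j})$, taking the smaller in case of a tie. Put $x_0=1/3$. The readings along any sequence are pairwise distinct, and $|x_j-sr(\sigma^{n_j})|\le2^{-n_j}$ for $j\ge1$.

**Lemma 3.** *(a) Every string has a one-bit extension at which no new tick occurs.*

*(b) Every $\sigma\in\mathcal C_{\rm conv}$ has infinitely many ticks, and $x_j\to\ell(\sigma)$.*

*(c) Let $s\in\mathcal S$, $d\in\{0,1\}$, $\eta>0$, and let $g:\mathcal S\to\mathbb N$ be any function. There is a $\sigma\in\mathcal C_{\rm conv}$ extending $s$, with $\ell(\sigma)=d$, such that every tick $n_j>|s|$ satisfies*
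$$n_j\ge g(\sigma^{n_{j-1}})\quad\text{and}\quad|x_j-d|<\eta.$$

*Proof.* (a) Extend $s$ by $\tau_{|s|+1}$.

(b) Suppose that $n_{j-1}$ exists and $n_j$ does not. Then $\sigma$ agrees with $\tau$ on the interval $(i!,\,i!+i!/j]$ for all large $i$. So the proportion of 1s in these intervals alternates between 0 and 1. But $\sigma_1+\cdots+\sigma_n=\ell(\sigma)n+o(n)$ and $j$ is fixed, so that proportion tends to $\ell(\sigma)$. This is a contradiction. The convergence of the readings is now immediate.

(c) Suppose we have built an extension of $s$ containing exactly $j-1$ ticks. Continue it up to position $i!$, for a large $i$, by writing $\tau_n$ at positions $n\in A_j$ and $d$ elsewhere. This produces no tick. At position $i!+1$, write $1-\tau_{i!+1}$. If $i$ is large enough, this position is the $j$th tick and is at least $g(\sigma^{n_{j-1}})$.

Throughout the construction, every position after $|s|$ that holds a bit other than $d$ lies in $A_1$. By (2),
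$$|x_j-d|\le 2^{-(i!+1)}+\frac{|s|+2(i-1)!+1}{i!+1},$$
which is less than $\eta$ for large $i$. Choose such an $i$ and repeat.

For each $j$, all but finitely many positions of the resulting sequence that hold a bit other than $d$ lie in $A_j$. By (2), their upper density is at most $2/j$. Since $j$ is arbitrary, $\ell(\sigma)=d$. $\square$

**The methods.** We describe a machine that reads the data and changes state only at ticks. Its state consists of:

- a *current value* $u$, initially $x_0$;
- a finite stack of *entries* $(b,v)$, each with a label $b$ and a value $v$, initially empty;
- a finite set $Q$ of labels, initially empty.

Write $D_j(b)=\{c\le n_j:\ c<_L b\}$. This set is finite, and it contains 0 unless $b=0$. At the $j$th tick, let $b$ be the label of the top entry, or $\infty$ if the stack is empty. The machine applies exactly one of three rules.

1. If $b=0$, it *pops* the top entry $(0,v)$ and sets $u=v$.
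2. If $b\ne0$ and $Q\ne\emptyset$, it removes the $<_L$-greatest element $c$ from $Q$ and pushes $(c,x_j)$ onto the stack.
3. If $b\ne0$ and $Q=\emptyset$, it takes the $<_L$-greatest element $c$ of $D_j(b)$ and sets $Q=D_j(c)$. If the stack is empty, it pushes $(c,x_j)$. Otherwise it lowers the label of the top entry to $c$.

An entry keeps its identity and its value when its label is lowered. The following properties hold by induction on ticks.

- Labels strictly decrease in $<_L$ from the bottom of the stack to the top. Only the top entry is ever altered or removed.
- If $Q\ne\emptyset$, then $Q=D_i(b)$, where $b$ is the top label and tick $i$ was the latest use of rule 3. In particular, $Q=\emptyset$ just before and just after a pop.
- Distinct entries have distinct readings as values, and none has the value $x_0$. So $u$ differs from every value on the stack.

Let $\lambda(s)$ be the top label after $s$ has been read, or $\infty$ if the stack is then empty.

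For an initial segment $J$ of $W$, possibly empty or all of $W$, define $\phi_J(s)$ to be the value of the *deepest* entry whose label is in $J$ after $s$ has been read. If there is no such entry, that is, if $\lambda(s)\notin J$, let $\phi_J(s)=u$. Write
$$\phi_a=\phi_{\{b\,:\,b<_La\}}\quad(a\in W),\qquad\phi_*=\phi_W.$$
Thus $\phi_0$ always conjectures $u$. Identifying each $a\in W$ with its rank gives the family in the theorem.

Each $\phi_a$ is computable. Each $\phi_J$ is coherent, since by Lemma 3(a) its value at $s$ equals its value at $s0$ or at $s1$.

**Lemma 4.** *Along any $\sigma\in\mathcal C_{\rm conv}$, there are infinitely many pops, and every entry that ever has a label in $W$ is eventually popped. Moreover, $\phi_0(\sigma^n)\to\ell(\sigma)$, and $\phi_0(\sigma^n)\ne\ell(\sigma)$ for all large $n$.*

*Proof.* There are infinitely many ticks, and rule 2 can be used only finitely many times in a row. After a use of rule 3, either the top label is 0 or $0\in Q$. In the second case rule 2 is used until the top label is 0. A pop follows in both cases. So there are infinitely many pops.

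We show by induction on $b\in W$ that any entry $E$ with label $b$ is eventually popped. If $b=0$, then $E$ is on top and is popped at the next tick. Otherwise, after finitely many uses of rule 2, $Q$ is empty and $E$ is unchanged. If there is now an entry directly above $E$, it has a smaller label and so is eventually popped. Either way, we reach a state with $E$ on top and $Q$ empty. Rule 3 then lowers the label of $E$, and the induction hypothesis applies.

Finally, the pops set $u$ equal to readings $x_j$ with pairwise distinct indices $j$. These indices tend to infinity, so $u$ tends to $\ell(\sigma)$. At most one reading equals $\ell(\sigma)$, which gives the last claim. $\square$

The next lemma says that labels in $W$ are safe to anticipate.

**Lemma 5.** *Let $J$ be an initial segment of $W$. For every $\sigma\in\mathcal C_{\rm conv}$ and every $n$, there is an $m\ge n$ such that $\lambda(\sigma^m)\notin J$ and $\phi_J(\sigma^n)=\phi_0(\sigma^m)$. Consequently, $\phi_J\succeq\psi$ for every convergent $\psi$ that agrees with $\phi_0$ on all $s$ with $\lambda(s)\notin J$.*

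*Proof.* If $\lambda(\sigma^n)\notin J$, take $m=n$. Otherwise let $E$ be the deepest entry with a label in $J$ at time $n$. By Lemma 4 it is popped at some time $m>n$. The entries beneath it have labels outside $J$ and are unchanged up to time $m$. So $\lambda(\sigma^m)\notin J$, and $\phi_0(\sigma^m)$ is the value of $E$, which is $\phi_J(\sigma^n)$. The consequence follows from Lemma 1. $\square$

Taking $\psi=\phi_0$ shows that every $\phi_J$ is convergent. Taking $\psi=\phi_a$ then shows that $\phi_{a'}\succeq\phi_a$ whenever $a<_La'$ in $W$.

Conversely, no change is safe when the top label is outside $W$.

**Lemma 6.** *If $\lambda(s)\notin W$, then every improvement of $\phi_0$ agrees with $\phi_0$ at $s$.*

*Proof.* For each label $b\notin W$, choose a label $b^-\notin W$ with $b^-<_Lb$. Let $g(w)=\lambda(w)^-$ if $\lambda(w)\in\mathbb N\setminus W$, and let $g(w)=0$ otherwise. Put $y=\phi_0(s)$, so that $0<y<1$. For $d\in\{0,1\}$, take $\sigma$ from Lemma 3(c), with this $g$ and with $\eta=|y-d|$.

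Call the entries on the stack at $s$ *old*. Their labels at $s$ are all outside $W$. We claim that this remains true along $\sigma$. Suppose an old entry with label $b\notin W$ is lowered at a tick $n_j>|s|$. Then $b=\lambda(\sigma^{n_{j-1}})$, so $b^-\le n_j$ and $b^-\in D_j(b)$. The new label is therefore at least $b^-$ in the order $<_L$, and so it is outside $W$. This proves the claim.

It follows that no old entry is ever popped. Every conjecture of $\phi_0$ from $s$ onward is thus either $y$ or a reading taken after $s$. Those readings are within $|y-d|$ of $d=\ell(\sigma)$. Hence $\epsilon_{\phi_0,s,\sigma}=|y-d|$.

The case $d=0$ gives $I_{\phi_0,s}\subseteq[0,y]$, and the case $d=1$ gives $I_{\phi_0,s}\subseteq[y,1]$. Now apply Lemma 1. $\square$

*Proof of Theorem 1(a).* Let $a<_La'$ in $W$. We already know that $\phi_{a'}\succeq\phi_a$. Fix $\sigma\in\mathcal C_{\rm conv}$, and write $\phi_a[j]$ for the constant value of $\phi_a(\sigma^n)$ on $n_j\le n<n_{j+1}$. We claim that, for all large $j$,
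$$\phi_{a'}[j]\ne\phi_{a'}[j-1]\quad\Longrightarrow\quad\phi_a[j]=\phi_{a'}[j-1].\tag{3}$$

Every pop is followed by a use of rule 3. So we may assume that rule 3 has already been used at a tick $n_i\ge a$. Let $b$ be the top label just before tick $j$, or $\infty$ if there is none.

Suppose first that $b<_La'$. Then $\phi_{a'}[j-1]$ is the value of the deepest entry $E$ with a label below $a'$. Unless tick $j$ pops $E$, it remains the deepest such entry. If $E$ is popped, its value becomes $u$ and no label below $a'$ remains. In both cases $\phi_{a'}[j]=\phi_{a'}[j-1]$.

Suppose next that $b\ge_La'$. Then $\phi_{a'}[j-1]=u$. Since $b\ne0$, tick $j$ uses rule 2 or rule 3 and leaves $u$ unchanged. The new top label is the $<_L$-greatest element of some $D_i(b)$ with $n_i\ge a$, and this set contains $a$. So no label on the stack is below $a$, and $\phi_a[j]=u$. This proves (3).

By Lemmas 4 and 5, $\phi_{a'}(\sigma^n)\ne\ell(\sigma)$ for all large $n$. Hence $N_{\phi_{a'}}(\sigma,\epsilon)\to\infty$ as $\epsilon\to0$. A positive settling time is a time at which the conjecture changes. So for all small $\epsilon$ we have $N_{\phi_{a'}}(\sigma,\epsilon)=n_j$, where $j$ is large enough for (3) and
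$$|\phi_{a'}[j]-\ell(\sigma)|\le\epsilon<|\phi_{a'}[j-1]-\ell(\sigma)|.$$
By (3), the error of $\phi_a$ still exceeds $\epsilon$ at time $n_{j+1}-1$. Therefore
$$N_{\phi_a}(\sigma,\epsilon)\ge n_{j+1}>r(n_j)=r\big(N_{\phi_{a'}}(\sigma,\epsilon)\big).\qquad\square$$

*Proof of Theorem 1(b).* Let
$$J=\{b\in\mathbb N:\ b\le_L\lambda(s)\text{ for some }s\text{ with }\psi(s)\ne\phi_0(s)\}.$$
By Lemma 6, $J$ is an initial segment of $W$. An inequality between two reals is revealed by sufficiently good approximations, so $J$ is computably enumerable in $X$ and hence computable from $X'$. Since $W$ computes $\mathcal O$ and $X'$ does not, $J\ne W$.

Choose $a\in W\setminus J$. Then $\psi(s)=\phi_0(s)$ whenever $\lambda(s)\ge_La$, so $\phi_a\succeq\psi$ by Lemma 5. Take any $a'>_La$ in $W$. By (a), $\phi_{a'}$ is $r$-faster than $\phi_a$, and therefore $r$-faster than $\psi$. $\square$

*Proof of Theorem 1(c).* By Lemmas 5 and 6, $\phi_*\succeq\psi$ for every improvement $\psi$ of $\phi_0$. A method faster than $\phi_*$ would itself be such an improvement, so there is none. Thus $\phi_*$ is speed-optimal. If $\psi$ is any speed-optimal improvement of $\phi_0$, then $\psi$ is rigid, and Lemma 1 gives $\phi_*(s)\in I_{\psi,s}=\{\psi(s)\}$ for all $s$. So $\psi=\phi_*$.

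The set $W$ computes $\phi_*$, and hence so does $\mathcal O$. Conversely, suppose $X$ computes $\phi_*$, and let $b$ be a label. There is a string $s$ with $\lambda(s)=b$: by Lemma 3(c), some sequence in $\mathcal C_{\rm conv}$ has $n_1\ge b$, and along it every label up to $n_1$ is pushed. Find such an $s$ by search.

The state at $s$ contains finitely many distinct rational values, and $\phi_*(s)$ is one of them. So $X$ can determine which. It differs from $u$ exactly when $b\in W$. Thus $X$ computes $W$, and hence $\mathcal O$. $\square$

### Proof of Corollary 1

Suppose $F$ is such a map, and let $Z$ be an oracle that computes a Borel code for it. The proof of Theorem 1 relativizes to $Z$ if we begin Lemma 2 with $Z$-computable trees for $\mathcal O^Z$. It yields a $Z$-computable, convergent, coherent method $\phi_0$ such that any oracle computing its unique speed-optimal improvement computes $\mathcal O^Z$.

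The value of $F$ at a $Z$-computable point is hyperarithmetic in $Z$. Applying this to $\phi_0$ shows that $\mathcal O^Z$ is hyperarithmetic in $Z$, a contradiction. $\square$

### Proof of Theorem 2

The basic step is a quantitative form of the argument for Nielsen and Wofsey's Theorem 1. Let $\chi$ be convergent, and let $p<q$ be rationals in $[0,1]$. Call the triple $(s,p,q)$ *slack* for $\chi$ if $p,q\in I_{\chi,s}$.

Suppose $(s,p,q)$ is slack. By convergence, the lengths of the intervals $I_{\chi,w}$ tend to zero along $s000\ldots$. So there is a first string $t$ on this path, beyond $s$, for which $(t,p,q)$ is not slack. Define
$$\chi'(w)=\begin{cases}(p+q)/2&\text{if }s\sqsubseteq w\sqsubset t,\\ \chi(w)&\text{otherwise.}\end{cases}\tag{4}$$
By Lemma 1, $\chi'\succeq\chi$.

By the choice of $t$, some $\sigma\in\mathcal C_{\rm conv}$ extending $t$ satisfies
$$\epsilon_{\chi,t,\sigma}<R:=\max\{|p-\ell(\sigma)|,\ |q-\ell(\sigma)|\}.$$
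Also $|(p+q)/2-\ell(\sigma)|<R$, because $p\ne q$. Hence $\epsilon_{\chi',s,\sigma}<R$, and $(s,p,q)$ is not slack for $\chi'$. In particular $I_{\chi',s}\ne I_{\chi,s}$, so $\chi'$ is faster than $\chi$.

Now let $X$ compute a convergent method $\chi_0$. Enumerate all triples effectively. Obtain $\chi_{k+1}$ from $\chi_k$ by (4) if the $k$th triple is slack for $\chi_k$, and put $\chi_{k+1}=\chi_k$ otherwise.

For each $s$, the nonempty closed intervals $I_{\chi_k,s}$ decrease with $k$. Once the triples $(s,i/M,(i+1)/M)$, for $0\le i<M$, have been treated, the interval has length at most $2/M$. So the intersection is a single point, which we call $\psi(s)$. By Lemma 1, $\psi\succeq\chi_k$ and $I_{\psi,s}\subseteq I_{\chi_k,s}$ for all $k$. Thus $\psi$ is a rigid, and hence speed-optimal, improvement of $\chi_0$.

Each $\chi_k$ is specified by a finite table of rational changes to $\chi_0$. The statement $p\in I_{\chi_k,s}$ consists of a universal quantifier over $\sigma$ followed by a condition arithmetical in $\sigma$ and $X$. It is therefore $\Pi^1_1$ relative to $X$, uniformly in $p$, $s$ and the table. So $\mathcal O^X$ can decide slackness and carry out the construction. It computes $\psi(s)$ to any precision by running until the triples above have been treated for a large enough $M$ and then approximating $\chi_k(s)$.

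Every method is computed by some oracle, so the first assertion of the theorem follows as well. $\square$

### Proof of Theorem 3

We repeat the last construction with smaller intervals. For convergent $\chi$, put
$$\chi^-(s)=\sup_\sigma\inf_{n\ge|s|}\chi(\sigma^n),\qquad\chi^+(s)=\inf_\sigma\sup_{n\ge|s|}\chi(\sigma^n),$$
where $\sigma$ ranges over *all* sequences extending $s$. Let $H_{\chi,s}=[\chi^-(s),\chi^+(s)]$. Then
$$\chi(s)\in H_{\chi,s}\subseteq I_{\chi,s}.$$

Suppose $\chi'(w)\in H_{\chi,w}$ for all $w$. Then $\chi'\succeq\chi$ by Lemma 1. Along any sequence, each value of $\chi'$ lies between the infimum and the supremum of the values of $\chi$ from that time onward. So also $H_{\chi',s}\subseteq H_{\chi,s}$ for all $s$.

Now call $(s,p,q)$ slack if $\chi^-(s)<p<q<\chi^+(s)$. Given a slack triple, choose $t$ and define $\chi'$ as in (4). Such a $t$ exists because $H_{\chi,w}\subseteq I_{\chi,w}$, and we have $\chi'(w)\in H_{\chi,w}$ for all $w$. Since $(t,p,q)$ is not slack, either $\chi^+(t)\le q$ or $\chi^-(t)\ge p$. Considering sequences through $t$ gives $(\chi')^+(s)\le q$ in the first case and $(\chi')^-(s)\ge p$ in the second. So $(s,p,q)$ is not slack for $\chi'$.

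Treating all triples in turn, as before, produces an improvement $\psi$ with $H_{\psi,s}=\{\psi(s)\}$ for every $s$. This method is coherent. If $\psi(s0)$ and $\psi(s1)$ both exceeded $\psi(s)$, we would have $\psi^+(s)>\psi(s)$, and the other case is symmetric.

By König's lemma, $q<\chi^+(s)$ holds exactly when there is an $n\ge|s|$ such that every extension of $s$ of length $n$ has an initial segment $w\sqsupseteq s$ with $\chi(w)>q$. For finite rational modifications $\chi$ of the given method, this condition is uniformly computably enumerable in $X$. The same holds for $\chi^-(s)<p$. So $X'$ decides slackness and computes $\psi$.

The second assertion follows from the first together with Example 2. $\square$
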